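# Greedily Solvable Matching Networks and Optimal Blossom Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler and Shamir proved that if a fixed order of the edges lets the greedy algorithm solve every transportation problem on a bipartite network, then the algorithm can also produce an optimal basis. They asked whether their results extend to non-bipartite problems. We extend this theorem to integer perfect b-matching on arbitrary graphs, whose linear program has exponentially many odd-set constraints. Suppose the given order makes the greedy algorithm optimal for a feasible degree vector and for all smaller feasible ones. Then an optimal basis of the full linear program, with a laminar dual solution, can be found deterministically in $O(p+n\log n)$ operations, for $n$ vertices, $p$ edges and arbitrary real costs. The same bound holds for bidirected networks, given an order which is optimal for all feasible integer excess vectors. With an order which only guarantees feasibility, we obtain a Tutte certificate for an infeasible b-matching problem in linear time.

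## 1 Introduction

In the perfect b-matching problem, items of several types must be grouped into pairs. We know the number of items of each type, which types may be paired, and the cost of each such pair. The goal is to pair all the items at least total cost. If the graph of permitted pairs is bipartite, this is the transportation problem. If there is one item of each type, it is the minimum cost perfect matching problem. See [16] for a general account.

The greedy algorithm goes through the edges in a prescribed order and uses each as often as it can. An order for which it solves every feasible problem on the network is called an *optimality sequence*. For transportation problems these orders were characterized by Hoffman [12], and by Shamir and Dietrich [17] when some edges are forbidden. Alon et al. [3] showed how to construct them. The theory was carried over to directed flow networks by Adler, Hoffman and Shamir [1], and a related class of greedily solvable linear programs was studied by Queyranne, Spieksma and Tardella [15]. For non-bipartite graphs without costs, Dahlhaus and Karpinski [5] and Dragan [6] studied vertex orders which lead greedily to a maximum matching.

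Adler and Shamir [2] showed that an optimality sequence yields more than an optimal flow. On a bipartite network it yields, in linear time, a spanning tree which is both primal and dual feasible. Their paper ends by asking about non-bipartite problems. The difficulty there is that vertex prices cannot in general prove an integer solution optimal. One needs the odd-set (or *blossom*) inequalities of Edmonds [7], and a basis must select both edges and odd sets.

Without a special order, the best published deterministic bound we know of for real costs is Gabow's $O(\min\{b(V),n\log n\}(p+n\log n))$ [10], where $b(V)$ is the number of items. The recent almost-linear time algorithm of [14] concerns unweighted matching. We know of no earlier result which derives odd-set dual variables, or a basis, from an optimality sequence.

Our method is to undo the greedy steps one at a time, inserting the eliminated vertices into a growing tree whose arcs are the odd sets. The use of vertex elimination comes from [2], and the representation of a laminar family by a tree is standard [16]. The idea of first computing vertex prices and then reading off the blossoms appears in [4, 11], where the prices come from optimal values of perturbed problems. The results are as follows.

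- In section 3 we assume that the order satisfies a four-vertex condition, which holds exactly when the greedy algorithm is optimal for all feasible degree vectors bounded by the given one. For a feasible problem we then construct an optimal dual solution with laminar support.
- In section 4 we prove the main theorem: under the same assumptions, an optimal basis of Edmonds' linear program can be found in $O(p+n\log n)$ operations. On a connected bipartite graph this basis is an optimal spanning tree.
- In section 5 we drop the cost part of the condition, and give a linear time rule which produces a Tutte certificate for every infeasible problem.
- In section 6 we extend the main theorem to bidirected networks with an optimality sequence. These include both undirected and directed networks.
- In section 7 we show that a linear number of nested odd sets may be unavoidable. We also show that, unlike in [2], the basis cannot be determined without looking at the costs.

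Our time bound is linear when $p\ge n\log n$. On sparser bipartite networks the algorithm of [2] remains faster. We treat integer degree vectors only, and we do not extend the results of [2] on signatures.

## 2 Preliminaries

Let $G=(V,E)$ be a graph with $n$ vertices and $p$ edges. Loops are allowed, and parallel edges are not. Each edge $uv$ has a real cost $C_{uv}$. Let $\chi^v$ be the unit vector of $v$, and let $A$ be the matrix with columns $a^{uv}=\chi^u+\chi^v$. Following [2], we call the prescribed degrees $e\in\mathbb Z_+^V$ *excesses*. A *solution for $e$* is an integer vector $x\ge0$ with $Ax=e$, and $e$ is *feasible* if it has a solution. Arithmetic operations and comparisons take unit time.

A set $U\subseteq V$ is *odd* if $e(U)=\sum_{v\in U}e_v$ is odd. Let $\delta(U)$ be the set of edges with one endpoint in $U$ and one outside it. By parity, every solution for $e$ satisfies the constraints of

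$$\min\ Cx\quad\text{s.t.}\quad Ax=e,\quad x(\delta(U))\ge1\ \ (U\text{ odd}),\quad x\ge0. \tag{$P(e)$}$$

The dual program is

$$\max\ \sum_v e_vy_v+\sum_{U\text{ odd}}z_U\quad\text{s.t.}\quad y_u+y_v+\sum_{U:\,uv\in\delta(U)}z_U\le C_{uv}\ \ (uv\in E),\quad z\ge0. \tag{$D(e)$}$$

Let $B$ be a set of edges and $L$ a family of odd sets. Consider the matrix formed by the rows of $A$ and the constraints of the sets in $L$. The pair $(B,L)$ is a *basis* if the columns of $B$ in this matrix are linearly independent and $|B|=\operatorname{rank}A+|L|$. This is the usual notion, where the surplus variables of the odd sets outside $L$ are also basic. The basis is *optimal* if there are feasible solutions $x$ and $(y,z)$ such that:

- $x$ vanishes outside $B$, and $x(\delta(U))=1$ for $U\in L$;
- $z$ vanishes outside $L$, and the dual constraints of $B$ hold with equality.

An edge $uv$ *fits* a vector $f$ if $a^{uv}\le f$. For an order $S$ of the edges, the greedy algorithm is the following.

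```
algorithm GREEDY(S);
begin
   f ← e;                                  /* the residual excess */
   for each edge uv, in the order S, do:
   begin
      x_uv ← the largest integer t with t·a^uv ≤ f;
      f ← f − x_uv·a^uv
   end;
   if f = 0 then output x else output "infeasible"
end
```

The condition we need involves four vertices at a time.

**The Monge Property for $e$:**
*Let $ij,ik,jl$ be edges, where $i,j,k,l$ need not be distinct, and suppose $g=\chi^i+\chi^j+\chi^k+\chi^l\le e$. If $ij$ is the first edge of $S$ which fits $g$, then $kl\in E$ and $C_{ij}+C_{kl}\le C_{ik}+C_{jl}$.*

If only $kl\in E$ is required, we speak of the *Z property for $e$*. On bipartite graphs these conditions, imposed for all $e$, are the Monge and Z properties of [2]. The class of examples is large. On a complete graph with all loops, every order has the Monge property for suitable costs, for instance cost $-2^{-r}$ on its $r$-th edge.

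The next proposition is Hoffman's exchange argument [12] in the present setting.

**Proposition 2.1** *$S$ has the Monge property for $e$ if and only if GREEDY($S$) finds a minimum cost solution for every feasible $f\le e$.*

**Proof.** Suppose the algorithm is always optimal. The vector $g$ in the property is feasible, and the algorithm uses $ij$ on it. Its solution therefore consists of $ij$ and $kl$, and costs at most $C_{ik}+C_{jl}$.

For the converse, let $ij$ be the first edge which fits a feasible $f\ne0$, and let $x$ be optimal for $f$. If $x_{ij}=0$, then $x$ contains two different units of flow, on edges $ik$ and $jl$. Their degree vector $g$ is at most $f$, so $ij$ is the first edge which fits $g$. We can replace them by $ij$ and $kl$ at no extra cost. Hence some optimal solution uses $ij$, and induction applies to $f-a^{ij}$. ■

In particular, an optimality sequence has the Monge property for every $e$.

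## 3 Vertex Elimination and the Dual Solution

In this section and the next, $e$ is feasible, $S$ has the Monge property for $e$, and $x$ is the greedy solution.

An edge which receives positive flow is a *step*. A vertex is *active* while its residual excess is positive, and it is *eliminated* by the step which reduces this excess to zero. Every step which is not a loop eliminates an endpoint. Once an edge has been examined, it never again fits the residual vector. Thus:

(∗) When $ij$ is reached, any earlier edge whose endpoints are both active is a loop at a vertex of residual excess 1.

Call $v$ a *unit vertex* if $e_v=1$. For the moment we set aside the vertices of excess zero, and also the loops at unit vertices, which cannot carry flow. We give each unit vertex an *artificial loop* of cost $-M$, where $M=3\max|C_{uv}|$. Let $E^*$ be the resulting set of edges, and put $c_v=C_{vv}/2$ for $vv\in E^*$.

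A loop at a vertex $v$ with $e_v\ge2$ is *early* if it precedes the step which eliminates $v$, and *late* if it follows that step. A vertex is *stemmed* if it is a unit vertex or has an early loop. Otherwise it is *plain*. By (∗), the step which eliminates a stemmed vertex carries exactly one unit of flow.

**Lemma 3.1** *Let the step $ij$ eliminate $i$, and let $W$ be the set of vertices active after it.*

*(a) If $ik,jl\in E$ with $k\in W-\{j\}$ and $l\in W$, then $kl\in E^*$ and $C_{ij}+C_{kl}\le C_{ik}+C_{jl}$.*

*(b) If $ii$ is early and $ik\in E$ with $k\in W-\{j\}$, then $jk\in E$ and $C_{ii}+C_{jk}\le C_{ij}+C_{ik}$.*

*(c) If $ii$ is late and $jl\in E$ with $l\in W$, then $il\in E$ and $C_{ij}+C_{il}\le C_{ii}+C_{jl}$.*

*(d) If $ii$ is early, and either $j\in W$ or $jj$ is early, then $jj\in E$ and $c_i+c_j\le C_{ij}$. If $j\notin W$ and both $ii$ and $jj$ are late, then $c_i+c_j\ge C_{ij}$.*

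**Proof.** If $j\in W$, then $j$ had residual excess at least 2 before the step. So $e_j\ge2$, and a loop at $j$ comes after $ij$.

(a) If $k=l$ is a unit vertex, the claim follows from the choice of $M$. Otherwise $g=\chi^i+\chi^j+\chi^k+\chi^l\le e$. By (∗), the first edge which fits $g$ is either $ij$, or the loop $kl$ with $k=l$. The Monge property gives the same inequality in both cases.

In the remaining parts $i\neq j$ and $e_i\ge2$, and we again combine (∗) with the Monge property. In (b), the first edge which fits $2\chi^i+\chi^j+\chi^k$ is $ii$. In (c), the first edge which fits $2\chi^i+\chi^j+\chi^l$ is $ij$. In (d), the first edge which fits $2\chi^i+2\chi^j$ is a loop in the first statement, and $ij$ in the second. ■

We represent a dual solution by a tree $T$ with root $o$. To distinguish $T$ from $G$, we speak of its *nodes* and *arcs*. Each node $\nu$ has a *depth* $h(\nu)$, with $h(o)=0$. The length of an arc is the increase in depth along it, which is nonnegative.

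Each vertex $v$ will be placed at a node $\langle v\rangle$ and given a *price* $\pi_v$. Write $\operatorname{dist}(u,v)$ for the distance between $\langle u\rangle$ and $\langle v\rangle$, and $h(u,v)$ for the depth of their lowest common ancestor. Define

$$y_v=\pi_v-h(\langle v\rangle),\qquad d(u,v)=y_u+y_v+\operatorname{dist}(u,v)=\pi_u+\pi_v-2h(u,v). \tag{3.1}$$

For $\nu\ne o$, let $U_\nu$ be the set of vertices placed at or below $\nu$, and let $z_{U_\nu}$ be the length of the arc above $\nu$. Then $d(u,v)$ is the left side of the dual constraint of $uv$. The edge is *tight* if $d(u,v)=C_{uv}$.

For a node $q$, put $\rho_q(w)=y_w+\operatorname{dist}(q,\langle w\rangle)$. If $\langle w\rangle$ is at or below $q$, then $\rho_q(w)=\pi_w-h(q)$. If $q$ lies on the path between $\langle k\rangle$ and $\langle l\rangle$, then $d(k,l)=\rho_q(k)+\rho_q(l)$.

Vertices are inserted by the following procedure.

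```
procedure HANG(v, q, t);
begin
   π_v ← t + h(q);
   if v is plain then ⟨v⟩ ← q
   else ⟨v⟩ ← a new child of q, of depth h(q) + max{0, t − c_v}
end
```

The new arc, if there is one, is the *stem* of $v$. After the call we have

$$d(v,w)=t+\rho_q(w)\quad(w\ne v),\qquad d(v,v)=\begin{cases}2t&v\text{ plain},\\ 2\min\{t,c_v\}&v\text{ stemmed}.\end{cases} \tag{3.2}$$

The algorithm below goes through the steps in reverse. The minimum of an empty set is $+\infty$. In cases II and III the step may be a loop, and then its single endpoint is hung once.

```
algorithm DUAL-TREE(S);
begin
   T ← {o};  W ← ∅;
   for each step ij which eliminates a vertex, from last to first, do:
   begin
      if i ≠ j and only one endpoint, say i, is eliminated then
         HANG(i, ⟨j⟩, C_ij − y_j)                             /* case I */
      else begin
         for v ∈ {i,j} do
            α_v ← min{ C_vw − π_w : w ∈ W, vw ∈ E }, attained at w(v);
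         Δ ← (C_ij − α_i − α_j)/2;
         if Δ > 0 then begin                                  /* case II */
            on the path from o to ⟨w(i)⟩, find the arc whose upper end
               has depth < Δ and whose lower end has depth ≥ Δ;
            subdivide it by a new node q of depth Δ;
            for v ∈ {i,j} do HANG(v, q, α_v + Δ)
         end
         else for v ∈ {i,j} do HANG(v, o, t_v)                /* case III */
      end;
      add the eliminated vertices to W
   end
end
```

It remains to specify the values $t_v$ of case III. If $i=j$, take $t_i=c_i$. Otherwise name the endpoints so that $i$ is plain if either of them is. For $v\in\{i,j\}$ put

$$\mathrm{lo}_v=\begin{cases}c_v&vv\text{ early},\\-\infty&\text{otherwise},\end{cases}\qquad \mathrm{hi}_v=\begin{cases}\min\{\alpha_v,c_v\}&vv\text{ late},\\ \alpha_v&\text{otherwise}.\end{cases}$$

If $\min\{\mathrm{hi}_i,\,C_{ij}-\mathrm{lo}_j\}$ is finite, let $t_i$ be this number. If it is infinite, let $t_j=\min\{\mathrm{hi}_j,-M/2\}$. The other value is determined by $t_i+t_j=C_{ij}$.

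The analysis depends on one more notion. A vertex $j$ is *centered* if there are tight edges $jl,jl'\in E^*$, possibly equal, with

$$\operatorname{dist}(l,l')=\operatorname{dist}(l,j)+\operatorname{dist}(j,l').$$

A single tight edge $jl$ with $\operatorname{dist}(j,l)=0$ suffices. Suppose $j$ is centered and $k$ is any placed vertex. After the arcs of length zero are contracted, $\langle j\rangle$ lies on the path from $\langle l\rangle$ to $\langle l'\rangle$, and so on the path from $\langle k\rangle$ to one of them. Hence there is a tight edge $jl$ with

$$d(k,l)=\rho_q(k)+\rho_q(l),\qquad q=\langle j\rangle. \tag{3.3}$$

**Proposition 3.2** *Algorithm DUAL-TREE is well defined and maintains the following invariants.*

*(i) $d(u,v)\le C_{uv}$ for all $uv\in E^*$ with $u,v\in W$.*

*(ii) All steps and all early loops with endpoints in $W$ are tight.*

*(iii) For each node $\nu\ne o$, exactly one unit of flow joins $U_\nu$ to $W-U_\nu$.*

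*(iv) Every $v\in W$ with $e_v\ge2$ is centered.*

**Proof.** Consider the iteration for the step $ij$, with $W$ as at its start. Subdividing arcs and adding leaves changes neither $y$ nor dist on $W$.

The only new edges which carry flow are $ij$ and early loops. The path between $\langle i\rangle$ and $\langle j\rangle$ consists of the new stems, and $x_{ij}=1$ if there is a new stem. Both halves of a subdivided arc are crossed by the same flow as before. This gives (iii).

In each case the values passed to HANG make $ij$ tight. By (3.2), an artificial loop always satisfies (i). A tight early loop makes its vertex centered. So it suffices to prove three facts about each vertex $v$ hung at $q$ with value $t$:

- (A) $t+\rho_q(w)\le C_{vw}$ for every neighbor $w\in W-\{i,j\}$.
- (B) $t\ge c_v$ if $vv$ is early, and $t\le c_v$ if $vv$ is late.
- (C) $v$ is centered if it is plain.

*Case I.* Here $q=\langle j\rangle$ and $t=C_{ij}-y_j$. Since $e_j\ge2$, the vertex $j$ is centered. Given a neighbor $k\in W-\{j\}$ of $i$, choose $l$ as in (3.3). Then $C_{jl}=y_j+\rho_q(l)$, and Lemma 3.1(a) and (i) give

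$$C_{ik}\ge C_{ij}+d(k,l)-C_{jl}=t+\rho_q(k).$$

This is (A). If $ii$ is early, Lemma 3.1(d) and (i) give $t\ge C_{ij}-c_j\ge c_i$. If $ii$ is late, take any tight edge $jl$ with $l\in W$. We have $C_{il}\ge t+\rho_q(l)$, by (A) or by the tightness of $ij$, so Lemma 3.1(c) gives

$$C_{ii}\ge C_{ij}+C_{il}-C_{jl}\ge C_{ij}+t-y_j=2t.$$

This is (B). If $i$ is plain, then $\operatorname{dist}(i,j)=0$, which gives (C).

For the other two cases we apply Lemma 3.1(b) with $k=w(i)$, and Lemma 3.1(c) with $l=w(j)$. Subtracting $\pi_k$ or $\pi_l$ yields

$$ii\text{ early and }\alpha_i<\infty\ \Longrightarrow\ \alpha_j<\infty\text{ and }C_{ii}\le C_{ij}+\alpha_i-\alpha_j, \tag{3.4}$$

$$ii\text{ late and }\alpha_j<\infty\ \Longrightarrow\ \alpha_i<\infty\text{ and }C_{ii}\ge C_{ij}+\alpha_i-\alpha_j. \tag{3.5}$$

The same statements hold with $i$ and $j$ interchanged.

*Case II.* Let $k=w(i)$ and $l=w(j)$. By Lemma 3.1(a) and (i),

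$$2\Delta=C_{ij}-C_{ik}-C_{jl}+\pi_k+\pi_l\le\pi_k+\pi_l-C_{kl}\le2h(k,l).$$

So the required arc exists, and both $\langle k\rangle$ and $\langle l\rangle$ lie below $q$. Put $t_v=\alpha_v+\Delta$. Then $t_i+\rho_q(k)=\alpha_i+\pi_k=C_{ik}$, so $ik$ is tight. Likewise $jl$ is tight. By symmetry it is enough to treat $i$.

Let $w\in W$ be a neighbor of $i$. If $\langle w\rangle$ is below $q$, then $t_i+\rho_q(w)=\alpha_i+\pi_w\le C_{iw}$. Otherwise $q$ lies between $\langle w\rangle$ and $\langle l\rangle$, and Lemma 3.1(a) gives

$$C_{iw}\ge C_{ij}+d(w,l)-C_{jl}=C_{ij}+\rho_q(w)-t_j=t_i+\rho_q(w).$$

This is (A). Since $2t_i=C_{ij}+\alpha_i-\alpha_j$, fact (B) follows from (3.4) and (3.5). If $i$ is plain and $i\ne j$, then $\langle i\rangle=q$ lies between $\langle k\rangle$ and $\langle j\rangle$, so the edges $ik$ and $ij$ give (C). If $i=j$, the tight loop gives (C).

*Case III.* Here $C_{ij}\le\alpha_i+\alpha_j$ and $\rho_o(w)=\pi_w$. If $i=j$, then $t_i=c_i\le\alpha_i$ and the loop is tight, so all three facts hold.

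Let $i\ne j$. Facts (A) and (B) follow if $\mathrm{lo}_v\le t_v\le\mathrm{hi}_v$ for both endpoints. We first check three inequalities.

1. $\mathrm{lo}_v\le\mathrm{hi}_v$. Say $v=i$. We may assume that $ii$ is early and $\alpha_i$ is finite. Then (3.4) gives $C_{ii}\le C_{ij}+\alpha_i-\alpha_j\le2\alpha_i$.
2. $\mathrm{lo}_i+\mathrm{lo}_j\le C_{ij}$. This follows from Lemma 3.1(d).
3. $\mathrm{hi}_i+\mathrm{hi}_j\ge C_{ij}$. We know that $\alpha_i+\alpha_j\ge C_{ij}$. If both loops are late, then $c_i+c_j\ge C_{ij}$ by Lemma 3.1(d). If $ii$ is late and $\alpha_j$ is finite, then (3.5) gives $C_{ii}\ge2C_{ij}-2\alpha_j$, that is, $c_i+\alpha_j\ge C_{ij}$. The remaining combination is symmetric.

When $\min\{\mathrm{hi}_i,C_{ij}-\mathrm{lo}_j\}$ is finite, these inequalities put both values in their intervals. When it is infinite, we have $\mathrm{hi}_i=\infty$ and $\mathrm{lo}_j=-\infty$. Moreover $t_j\le\mathrm{hi}_j$, and $t_i\ge C_{ij}+M/2\ge\mathrm{lo}_i$.

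It remains to prove (C). If both endpoints are plain, they are at distance zero. Suppose $i$ is plain and $j$ is stemmed. By the choice of the values, one of the following holds.

- $t_i=\alpha_i$. Then the edge from $i$ to $w(i)$ is tight, and $\langle i\rangle=o$ lies between $\langle w(i)\rangle$ and $\langle j\rangle$.
- $ii$ is late and $t_i=c_i$. Then this loop is tight.
- $t_j\le c_j$. Then the stem of $j$ has length zero, so $\operatorname{dist}(i,j)=0$.

In each event $i$ is centered. ■

We now return to the original graph. The node of a unit vertex $v$ is a leaf which holds no other vertex. Let $\nu$ be its parent. If $G$ has a loop at $v$, and its true cost satisfies $\pi_v-C_{vv}/2>h(\nu)$, reset the depth of the leaf to $\pi_v-C_{vv}/2$. This makes the loop tight. Otherwise delete the leaf and move $v$ to $\nu$, keeping $\pi_v$. A loop at $v$ then satisfies its constraint. Neither operation changes $d(u,v)$ for $u\ne v$.

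Finally, place every vertex of excess zero at $o$ with price $-\max|C_{uv}|-\max|\pi_w|$. This satisfies all the constraints at these vertices.

**Theorem 3.3** *If $e$ is feasible and $S$ has the Monge property for $e$, the construction above gives an optimal solution of $D(e)$ with laminar support, and $x$ is optimal for $P(e)$. It takes $O(p+n\log n)$ operations.*

**Proof.** By (iii), $x(\delta(U_\nu))=1$, so each $U_\nu$ is odd. These sets are distinct, since every non-root node holds a vertex or has at least two children. We have shown that $(y,z)$ is feasible, and (ii) and (iii) give complementary slackness.

The tree has $O(n)$ nodes. Apart from locating the arc in case II, all the work takes $O(n+p)$ operations.

To locate the arc, regard each stem, with its later subdivisions, as a path, and store its nodes in a balanced search tree in order of depth. Each stem hangs from $o$ or from a node of an older stem. So the stems form a forest which grows only by new leaves, and each stem can be given pointers to its $2^r$-th ancestors in $O(\log n)$ time. The required arc lies on the first stem, going up from $\langle w(i)\rangle$, whose top has depth less than $\Delta$. We find this stem with the pointers, and the arc with its search tree, in $O(\log n)$ time. ■

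## 4 Generating an Optimal Basis

The tight edges found so far need not form a basis. We show that the freedom which remains has a very simple form, and then remove it.

Let $m$ be the number of non-root nodes of $T$. Keep the shape of $T$ fixed, and regard the $n$ prices and $m$ depths as unknowns. They are related to $(y,z)$ by an invertible linear map. By (3.1), each edge $uv$ defines a linear form $d(u,v)$ in these unknowns. In the coordinates $(y,z)$, this form is the column of $uv$ in the rows of $A$ and of the sets $U_\nu$.

Let $B_0$ consist of the following edges:

- the steps which eliminate a vertex;
- the early loops, and the loops at unit vertices whose leaves were kept;
- the edges from $i$ to $w(i)$ and from $j$ to $w(j)$ in each occurrence of case II.

All these edges are tight, and they include the support of $x$.

A *block* is either a single vertex placed at $o$, or the whole subtree of a child of $o$. An edge is *inner* if its endpoints lie in one block of the second kind. A *shift* assigns a number $\theta_Q$ to each block $Q$, and adds it to all prices and depths in $Q$. Let $b$ be the number of blocks, and let $B_{\rm in}$ be the set of inner edges of $B_0$.

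**Lemma 4.1** *The forms of $B_0$ are linearly independent. The vectors on which all the forms of $B_{\rm in}$ vanish are exactly the shifts.*

**Proof.** The lowest common ancestor of two placed vertices does not change as the tree grows. So if we list the unknowns and the edges of $B_0$ in order of creation, the coefficient matrix is block triangular. The diagonal blocks are as follows.

| Operation | New unknowns | Coefficients of the new forms |
|---|---|---|
| Case I | $\pi_i$ | $(1)$ |
| Case II, $i\ne j$ | $\pi_i,\pi_j,h(q)$ | $(1,1,-2),\ (1,0,-2),\ (0,1,-2)$ |
| Case II, $i=j$ | $\pi_i,h(q)$ | $(2,-2),\ (1,-2)$ |
| Case III, $i\ne j$ | $\pi_i,\pi_j$ | $(1,1)$ |
| Case III, $i=j$ | $\pi_i$ | $(2)$ |
| Stem leaf of $v$, if kept | $h(\langle v\rangle)$ | $(-2)$ |
| Vertex $v$ of excess zero | $\pi_v$ | none |

Each has independent rows, which proves the first claim. Let $\kappa$ be the number of vertices of excess zero plus the number of occurrences of case III with $i\ne j$. The table shows that $|B_0|=n+m-\kappa$.

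Each vertex which is hung at $o$, or has excess zero, gives rise to exactly one block, and every block arises in this way. The edges of $B_0-B_{\rm in}$ are the steps at which vertices were hung at $o$. Hence $b=|B_0-B_{\rm in}|+\kappa$, and so $|B_{\rm in}|=n+m-b$. The common kernel of the forms of $B_{\rm in}$ thus has dimension $b$. By (3.1) it contains the $b$-dimensional space of shifts. ■

A shift preserves dual feasibility exactly when it satisfies the following system:

$$\begin{aligned}\theta_Q+\theta_R&\le C_{uv}-d(u,v)&&\text{for each non-inner edge }uv,\ u\in Q,\ v\in R,\\ -\theta_Q&\le h(\nu)&&\text{for each subtree }Q\text{ with top node }\nu.\end{aligned} \tag{4.1}$$

Here $Q=R$ only for a loop at a vertex placed at $o$. The zero shift is feasible. Let $F_0$ be the set of constraints which correspond to $B_0-B_{\rm in}$. They are tight at zero, and by Lemma 4.1 their left sides are independent.

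The next lemma grows a tree of tight constraints in the manner of Dijkstra's algorithm, as implemented by Fredman and Tarjan [9].

**Lemma 4.2** *In $O(p+n\log n)$ operations one can find a solution $\theta$ of (4.1) and a set $F\supseteq F_0$ of constraints tight at $\theta$, whose left sides form a basis for the span of all the left sides.*

**Proof.** Start with $\theta=0$ and $F=F_0$. View the constraints in two variables as edges between blocks. Since $F$ is independent, each of its connected components is a tree, or a tree with one more constraint. Call a component *loose* in the first case. A loose component $K$ has a 2-coloring $\sigma:K\to\{1,-1\}$, and these colorings span the kernel of $F$.

Choose a loose component $K$, and let its variables vary as $\theta_Q=\beta_Q+\sigma_Q\tau$. Every constraint whose left side depends on $\tau$ gives an upper or a lower bound on $\tau$. If there is no such constraint, then no constraint joins $K$ to another component, and we set $K$ aside.

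Otherwise move $\tau$ to a finite endpoint of its feasible interval, and add to $F$ a constraint which defines this endpoint. Its left side does not vanish on $\sigma$, so $F$ stays independent. If it joins $K$ to another loose component, extend $\sigma$ to the union and continue with the union. In every other case the new component is not loose, and we choose another $K$.

At the end, every left side vanishes on the colorings of the remaining loose components, and hence on the kernel of $F$. So $F$ spans all the left sides.

For the running time, keep the best upper and lower bounds on $\tau$ given by constraints inside $K$. For each block outside $K$, keep the best upper and lower bounds given by its edges to $K$, in two Fibonacci heaps. When a block joins $K$, set its $\beta_Q$ so that $\theta_Q$ is unchanged, delete it from the heaps, and scan its constraints. Each block is scanned at most once in the whole procedure. So there are $O(n)$ deletions, at $O(\log n)$ amortized time each, and $O(n+p)$ other operations, at $O(1)$ amortized time each [9]. ■

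We can now prove the main result.

**Theorem 4.3** *Let $G$ be any graph, with loops allowed and real costs, and let $e\in\mathbb Z_+^V$ be feasible. Given an order $S$ with the Monge property for $e$, one can find an optimal basis $(B,L)$ of $P(e)$, together with its primal and dual solutions, in $O(p+n\log n)$ operations. The primal solution is the integer solution of GREEDY($S$), and $L$ is a laminar family, represented by a tree.*

**Proof.** Apply the shift given by Lemma 4.2. Let $B$ consist of $B_{\rm in}$ and the edges whose constraints are in $F$. Call a top node $\nu$ *dropped* if its constraint in (4.1) is in $F$. Its depth, which equals $z_{U_\nu}$, is now zero. Let $L$ consist of the sets $U_\nu$ for the non-root nodes which are not dropped.

The shifted dual solution is feasible, it is tight on $B$, and $z$ vanishes outside $L$. Also, $x$ vanishes outside $B_0\subseteq B$, and $x(\delta(U))=1$ for $U\in L$. It remains to show that $(B,L)$ is a basis.

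Consider the forms of $B$ together with the depths of the dropped nodes. The forms of $B_{\rm in}$ are independent, and the others are independent on the kernel of $B_{\rm in}$. So this whole collection is independent. The forms of $B$ therefore stay independent when the dropped depths are set to zero. This says that the columns of $B$ are independent in the rows of $A$ and $L$. In particular $|B|\le\operatorname{rank}A+|L|$.

A vector in the kernel of the collection is a shift on which all the left sides of (4.1) vanish. It has $\theta_Q=0$ on every subtree, so $z=0$, and it has $y_u+y_v=0$ on every edge. The kernel thus has dimension at most $n-\operatorname{rank}A$. The collection has $|B|+m-|L|$ members, so

$$|B|+m-|L|\ge(n+m)-(n-\operatorname{rank}A).$$

Hence $|B|=\operatorname{rank}A+|L|$. ■

If $G$ is bipartite, case II never occurs. Indeed, until its first occurrence each subtree block is the stem of a single unit vertex. So $h(k,l)>0$ would force $k=l$, and then $i,j,k$ would form a triangle. Hence $L=\emptyset$, and if $G$ is connected then $B$ is an optimal spanning tree. For integer excesses this is the conclusion of [2, Theorem 4.2].

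## 5 Tutte Certificates

We now allow $e$ to be infeasible. Let $\mu(f)$ be the maximum of $\sum x_{uv}$ over integer $x\ge0$ with $Ax\le f$.

For $X\subseteq V$, let $I(X)$ be the set of isolated, loopless vertices of $G-X$. Let $\omega(X)$ be the number of other components of $G-X$ which have odd total excess. Put

$$\operatorname{def}(X)=e(I(X))+\omega(X)-e(X).$$

All the excess in $I(X)$, and one unit in each of these odd components, must be matched into $X$ or left over. Hence

$$\operatorname{def}(X)\le e(V)-2\mu(e). \tag{5.1}$$

A set with $\operatorname{def}(X)>0$ therefore proves infeasibility. Tutte [18] showed that every infeasible problem has such a set, and we call it a *Tutte certificate*. Such sets can also be extracted from a maximum matching by a blossom search. With the Z property, one backward pass is enough.

Let $D(f)=\{v: f_v>0,\ \mu(f-\chi^v)=\mu(f)\}$.

**Lemma 5.1** *Suppose $S$ has the Z property for $e$. Then GREEDY($S$) attains $\mu(f)$ for every $f\le e$. Moreover, let a step $ij$ change the residual vector from $f$ to $f'$.*

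*(a) If $f'_v>0$, then $v\in D(f)$ if and only if $v\in D(f')$.*

*(b) If the step eliminates $i$, then $i\in D(f)$ if and only if $jk\in E$ for some $k\in D(f')$.*

**Proof.** Let $ij$ be the first edge which fits $f$, and let $x$ attain $\mu(f)$ with $x_{ij}=0$. If $x$ has two different units on edges $ik$ and $jl$, exchange them for $ij$ and $kl$. Otherwise, removing at most one unit makes room for $ij$. The first claim follows by induction.

Let the step carry $t$ units, so that $\mu(f)=t+\mu(f')$. In (a), the algorithm also sends $t$ units on $ij$ when it starts from $f-\chi^v$. Hence $\mu(f-\chi^v)=t+\mu(f'-\chi^v)$, which proves (a).

In (b), the algorithm sends $t-1$ units on $ij$ when it starts from $f-\chi^i$, and this leaves $f'+\chi^j$. So $i\in D(f)$ exactly when $\mu(f'+\chi^j)=\mu(f')+1$. If this equality holds, a maximum solution for $f'+\chi^j$ saturates $j$, and removing one unit on an edge $jk$ shows that $k\in D(f')$. Conversely, if $k\in D(f')$, we can add $jk$ to a maximum solution for $f'-\chi^k$. ■

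We use the following part of the Gallai–Edmonds theorem [13]. In a graph $H$, let $D_H$ be the set of vertices missed by some maximum matching, and let $X_H$ be the set of their neighbors outside $D_H$. Then every component of $H[D_H]$ has odd size, and the number of these components minus $|X_H|$ equals the number of vertices missed by a maximum matching.

**Theorem 5.2** *Given an order with the Z property for $e$, one can find in $O(n+p)$ operations a set $X$ which attains equality in (5.1). If $e$ is infeasible, $X$ is a Tutte certificate.*

**Proof.** No edge fits the final residual vector $f$, so $D(f)$ is its support. Going backward through the steps, Lemma 5.1 gives $D=D(e)$. We keep a flag at each vertex recording whether it has a neighbor in the current set, so the total time is linear. Let $X$ be the set of neighbors of $D$ outside $D$.

Form $H$ by taking $e_v$ copies of each vertex $v$, and joining distinct copies of $u$ and $v$ whenever $uv\in E$. Then $D_H$ and $X_H$ consist of the copies of the vertices in $D$ and $X$, respectively. Each component $K$ of $G[D]$ is a component of $G-X$. If $K$ is a single loopless vertex $v$, it gives $e_v$ components of $H[D_H]$. Otherwise it gives one component, and so $e(K)$ is odd. The Gallai–Edmonds theorem now yields $\operatorname{def}(X)\ge e(V)-2\mu(e)$. ■

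## 6 Bidirected Networks

In a *bidirected network* [8], the columns of $A$ are distinct nonzero vectors of the form $\pm\chi^u\pm\chi^v$, and the excesses are integers of either sign. The programs $P(e)$ and $D(e)$ are formed as before, with the signs carried into the dual constraints. Now $\delta(U)$ is the set of columns whose entries in $U$ have odd sum.

For each column $a$ in turn, the greedy algorithm subtracts from the residual vector $f$ the largest integer multiple $ta$, $t\ge0$, such that $ta_v$ lies between $0$ and $f_v$ for every $v$. An *optimality sequence* is an order for which this gives a minimum cost solution for every feasible $e\in\mathbb Z^V$.

The extension uses the classical device of splitting each vertex in two (see [16]). The point to check is that both the sequence and the basis survive the splitting.

**Theorem 6.1** *Given an optimality sequence for a bidirected network and a feasible $e\in\mathbb Z^V$, one can find an optimal basis of $P(e)$, with a laminar family of odd sets and an integer primal solution, in $O(p+n\log n)$ operations.*

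**Proof.** Build a graph $G'$ with two vertices $v^+,v^-$ for each $v$, joined by a *link* of cost zero. Replace each column $\sigma\chi^u+\tau\chi^v$, where $\sigma,\tau$ are signs, by an edge $u^\sigma v^\tau$ of the same cost. Let $S'$ list the links first, followed by the given sequence.

Let $f'$ be a feasible excess vector of $G'$, and put $f_v=f'(v^+)-f'(v^-)$. Deleting the links from a solution for $f'$ gives a solution for $f$ of the same cost. After the links, GREEDY($S'$) is left with the positive and negative parts of $f$, and from then on it copies the bidirected algorithm. So it is optimal for $f'$. By Proposition 2.1, $S'$ has the Monge property for every excess vector.

Apply Theorem 4.3 to $e'(v^\pm)=\max\{\pm e_v,0\}+2$, which is feasible, and let $(B',L')$ be the basis obtained. Every link carries two units. So every link belongs to $B'$, and no link is cut by a set of $L'$. It follows that $y(v^-)=-y(v^+)$.

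Identify $v^+$ with $v^-$, put $y_v=y(v^+)$, and delete the links from $B'$. This gives a pair $(B,L)$, where $L$ is a laminar family of odd sets. It also gives feasible primal and dual solutions which satisfy the conditions for optimality of $(B,L)$.

Finally, subtract the row of $v^-$ from that of $v^+$, for every $v$. The new rows form $A$, and they vanish on the links, as do the rows of $L'$. On the rows $v^-$ the links form an identity matrix. Hence the matrix of $G'$ has rank $n+\operatorname{rank}A$, and the columns of $B$ are independent because those of $B'$ are. Thus $(B,L)$ is a basis. ■

## 7 Two Examples

The first example shows that the Monge property does not make the odd sets superfluous.

**Proposition 7.1** *For every even $n\ge6$ there is a perfect matching problem on $n$ vertices, with an order having the Monge property, in which every optimal dual solution is positive on $n/2-2$ nontrivial odd sets which are nested up to complementation.*

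**Proof.** Let $n=2s+2$. Take the points $v_0,u_1,v_1,\dots,u_s,v_s,u_{s+1}$ on a line, with $u_r$ and $v_r$ at position $r$. Use the complete loopless graph, with distances as costs and all excesses 1, and order its edges lexicographically. Among any four points, the first edge joins the first two and belongs to a cheapest pairing. So the Monge property holds. The optimal cost is $s+1$.

For $R\subseteq\{1,\dots,s\}$, match $u_r$ with $v_r$ for $r\notin R$, and match the other points consecutively along the line. This matching is optimal, and it remains so if $u_r$ and $v_r$ are interchanged. A set $U$ with $z_U>0$ must be crossed exactly once by each of these matchings.

Taking $R=\emptyset$ shows that $U$ splits exactly one of the pairs $\{v_0,u_{s+1}\}$ and $\{u_r,v_r\}$. There are two cases.

- $U$ splits the first pair. Complement so that $v_0\in U$. If pair $r$ were outside $U$ and a later pair $r'$ inside, then $R=\{r,r'\}$ would give three crossings. So $U$ is the set $U_r$ of all points at positions at most $r$, for some $r$.
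- $U$ splits pair $r$. Complement so that $v_0\notin U$. If $U$ contained another pair $r'$, take $R=\{r,r'\}$ and match the point of pair $r$ outside $U$ to pair $r'$. This gives three crossings. So $U$ is a singleton.

Now fix $r$ with $1\le r\le s-1$. In the matching $v_0u_1,v_1u_2,\dots,v_su_{s+1}$, replace the three edges $v_{r-1}u_r$, $v_ru_{r+1}$, $v_{r+1}u_{r+2}$ by flow $1/2$ on each edge of the triangles $v_{r-1}u_rv_r$ and $u_{r+1}v_{r+1}u_{r+2}$. The resulting vector has cost $s$. It satisfies the degree equations and the constraints of all singletons and all $U_{r'}$ with $r'\ne r$. If $z$ vanished on $U_r$ and on its complement, weak duality would bound the dual value by $s$, a contradiction. ■

In the bipartite case, the basis found in [2] depends only on the graph, the order and the excesses. The second example shows that this cannot be achieved in general.

**Proposition 7.2** *There are a graph, a feasible $e$ and an order $S$ such that $S$ has the Monge property for $e$ under every cost vector, but no basis is optimal for every cost vector.*

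**Proof.** Join one vertex to five others, and add two disjoint edges among those five. Let all excesses be 1, and put the two added edges first in $S$. Any two disjoint edges include an added edge, and they form the only perfect matching on their four endpoints. This matching contains the first edge which fits these endpoints. So the Monge property holds for all costs.

For a fixed basis, the values $z_U$ and the slacks of the dual basic solution are linear functions of $C$. If they were nonnegative for every $C$, they would vanish identically. Every cost vector would then have the form $C_{uv}=y_u+y_v$, which is impossible with seven edges and six vertices. ■

## 8 Summary

The optimal basis theorem of Adler and Shamir does not depend on bipartiteness. For an integer b-matching problem whose edge order has the Monge property, reversing the greedy eliminations builds a laminar family of odd sets and an optimal dual solution. Shifting the subtrees of this family then completes an optimal basis. The same holds in bidirected networks with an optimality sequence. For b-matching problems with the Z property, a similar backward pass gives a Tutte certificate.

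Two questions remain. First, the term $n\log n$ comes from locating arcs in the tree and from the heaps of section 4. Can the order $S$ be used to remove it? Second, is there an analogue of signatures which describes the dual feasible bases $(B,L)$?
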